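# Don't Blame the Loss! A Sharp Barrier to Avoiding Shortcuts in ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In a perception task a stable feature determines the label, yet trained models often predict with a shortcut. Puli et al. (2023) trace this to the max-margin bias of cross-entropy and prove that linear models with uniform margins avoid it. Does changing the loss also help neural networks trained with weight decay? We answer this question on their task, for global minimizers of all losses at once. Suppose there are $d$ noise dimensions and $k$ training samples that contradict a strong shortcut. A linear model with uniform margins needs only $k=1$. We show that if $k\le cd$, wide ReLU networks of every depth have worst-group accuracy near zero, for every loss and every weight decay, even with exponentially many other samples. If $k\ge Cd$, max-margin networks already use only the stable feature. When the noise has a small scale $\tau$, we find the exact threshold $k^*=(1-B^{-2})\tau^2d/4$, where $B$ is the scale of the shortcut. Below it, every loss fails at every depth of three or more and every width. Above it, cross-entropy with small weight decay succeeds. The unbounded advantage of uniform margins in linear models thus becomes at most a constant factor with one hidden layer, and at low noise it vanishes with two.

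## 1 Introduction

A shortcut is a feature that predicts the label in the training data and stops doing so elsewhere (Geirhos et al., 2020). Models use shortcuts even in *perception tasks*, where a *stable* feature determines the label. They fit most of the data with the shortcut and memorize the remaining *leftover* samples through noise.

Puli et al. (2023) hold the loss responsible. In a linear perception task, they prove that the max-margin classifier, which cross-entropy selects, can prefer the shortcut. They also prove that a linear classifier with the same margin on every sample uses only the stable feature. This needs more samples than dimensions, but just one of them has to contradict the shortcut. Their margin control losses encourage uniform margins and need no annotations of the shortcut.

Margin control is meant for neural networks, where many different functions have uniform margins. Puli et al. suggest, on experimental evidence, that uniform margins with weight decay improve on maximal margins with weight decay. They also ask what happens for losses with polynomial tails. Both are cases of one question: how much can a network trained with weight decay gain from the best possible loss?

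We measure the gain by the number of leftover samples needed for accuracy on every group. We allow any function of the label and the output as the loss. It may be non-monotone or discontinuous, and it may be tuned on the test set.

We first prove that no loss prevents shortcut learning in wide ReLU networks until the number of leftover samples is proportional to the noise dimension (Theorem 1). The reason is that a network can use the shortcut, memorize the leftover samples, and have exactly uniform margins, all with a small norm. We then show that cross-entropy meets this bound up to an absolute constant (Theorem 2). Finally, at low noise and with at least two hidden layers, we show that it meets the bound with the same constant (Theorem 3).

These results concern minimizers of the regularized objective, which is the selection rule that Puli et al. propose. Section 5 discusses what they leave open about particular runs of gradient descent.

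## 2 Shortcut learning in ReLU networks under every loss

**Setup.** The label $y$ and the shortcut $z$ lie in $\{-1,1\}$. The covariates are

$$x=[\,Bz,\ y,\ \tau\delta\,],\qquad \delta\sim\mathcal N(0,I_d),\qquad B>1,\quad 0<\tau\le1, \tag{1}$$

with $\delta$ independent of $(y,z)$. The task of Puli et al. is the case $\tau=1$.

The $n$ training samples split into the *shortcut group* $S=\{i:z_i=y_i\}$ and the *leftover group* $K=\{i:z_i\ne y_i\}$, of size $k\ge1$. We write $S_y,K_y$ for their parts with label $y$, and $I_y=S_y\cup K_y$. We condition on the pairs $(y_i,z_i)$ and assume throughout that

$$n\ge d,\qquad |S_+|,|S_-|\ge n/4 .$$

The worst-group accuracy of $f$ is

$$\mathrm{WG}(f)=\min_{y,z}\ \mathbb P_\delta\big(y f(Bz,y,\tau\delta)>0\big).$$

A network of depth $L$ and hidden widths $m_1,\dots,m_{L-1}\ge1$ is

$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+\beta_1)\cdots)+\beta_L,\qquad \sigma(u)=\max(u,0).$$

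A *loss* is any function $\ell:\{-1,1\}\times\mathbb R\to\mathbb R\cup\{+\infty\}$. We call a network *trained* if, for some loss and some $\lambda>0$, it is a global minimizer with finite value of

$$\mathcal L(f)+\lambda\sum_{l=1}^L\|W_l\|_F^2,\qquad \mathcal L(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)), \tag{2}$$

over its architecture. Biases are not penalized.

This definition covers log-loss, polynomially tailed losses, and all margin control losses, including their class-dependent variants. Infinite values give two further cases. A *max-margin* network minimizes the penalty subject to $y_if(x_i)\ge1$ for all $i$. A *minimum-norm uniform-margin* network does so subject to $y_if(x_i)=1$.

### 2.1 Uniform margins do not escape the max-margin bias

Let $R(f)=\prod_l\|W_l\|_F$. The *normalized margin* of $f$ is $\min_i y_if(x_i)/R(f)$. Define

$$\operatorname{spread}(f)^2=\operatorname*{avg}_{i\in I_+,\,j\in I_-}\Big(\frac{f(x_i)-f(x_j)}2\Big)^2 .$$

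If all margins equal the same positive number, that number is the spread. Our first result does not use model (1).

**Proposition 1.** *Take any dataset with both labels and any architecture of depth $L\ge3$. Suppose a network with the last two hidden layers removed attains normalized margin $\gamma>0$. Then every trained network satisfies $\operatorname{spread}(f)\ge\gamma R(f)$. In particular, a trained network with uniform positive margins has normalized margin at least $\gamma$.*

Two ReLU units in sequence clip an output to $[-1,1]$ without changing $R$, so any large-margin network can be given uniform margins for free. At a fixed width, the best normalized margin is bounded and nondecreasing in $L$, so the effect of removing two layers vanishes as $L$ grows. **In a deep network, weight decay selects a uniform-margin solution that is itself nearly max-margin.**

### 2.2 Every loss learns the shortcut

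In the perception task, one hidden layer is enough to defeat every loss.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Suppose that*

$$\varepsilon:=\frac1B+C\sqrt{\frac{k}{\tau^2d}}\ \le\ \frac1{16}.$$

*Consider all architectures with $L\ge2$ and $m_1\ge n+2$, or with $L\ge4$ and $m_1\ge C\log n$. With probability at least $1-5n^2e^{-d/32}$, every trained network in these architectures satisfies*

$$\mathrm{WG}(f)\le\exp\Big(-\frac1{32\,\tau^2\varepsilon^2}\Big)\le e^{-8}.$$

The proof is in Appendices A.2 and A.3. It has two ideas.

The first removes the loss from the problem. Suppose some network with $R\le\varepsilon$ has uniform margins equal to one. Draw one output of the trained network $f$ from each class, and shift and rescale the uniform-margin network so that it takes these two values. Whatever $\ell$ is, this random competitor has the same expected loss as $f$. Optimality then forces $R(f)\le\varepsilon\operatorname{spread}(f)$. Such a network is too insensitive to the stable feature to overrule the shortcut.

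The second builds that uniform-margin network. It must correct the shortcut on $k$ samples and leave all other outputs exactly unchanged. We subtract two averages of random ridge functions, whose weights have characteristic functions that agree near the origin and differ farther out. For a band-limited profile, the averages cancel identically on a polytope of Gaussian measure at least $1-2ke^{-d/32}$, and they differ by prescribed amounts on the leftover samples. This costs $O(\sqrt{k/(\tau^2d)})$ in norm, with no dependence on $n$.

The theorem has three consequences.

**First, tuning cannot help.** A single event covers all losses and all $\lambda$, so they can be selected with validation group annotations or with the test set itself.

**Second, samples that agree with the shortcut cannot help.** In a linear model with uniform margins they force the noise weights to zero. In a ReLU network, even $e^{d/100}$ of them do not prevent memorization.

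**Third, the failure extends to robust objectives and to nonlinear features.**

**Corollary 1.** *(i) Theorem 1 holds if $\mathcal L$ is replaced by $\min_\eta\frac1n\sum_i\ell_\eta(y_i,f(x_i))$ for any family of losses for which the minimum is attained. This includes conditional value at risk, exponentially tilted risk, and penalties on the variance of the margins.*

*(ii) Let $x=[Bu,\xi,\tau\delta]$, with $\delta$ independent of $(u,\xi)$. Here $u$ lies in a finite set $\mathcal U$, the shortcut $z$ is any function of $u$, $\|\xi\|\le1$, and $y$ is any function of $\xi$. Theorem 1 holds for the groups $(y,u)$, with $|\mathcal U|$ more units in the first layer and with $1/B$ replaced by $C_z/B$. The constant $C_z$ depends only on the map $u\mapsto z$.*

## 3 Toward the best loss for perception tasks with shortcuts

For $\tau=1$ and a strong shortcut, every loss needs on the order of $d$ leftover samples. That many are enough for cross-entropy.

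**Theorem 2.** *There is an absolute constant $C$ such that, if $k\ge Cd$, the following holds with probability at least $1-6e^{-d/2}$ for every $B$ and every architecture. Every max-margin network is a function of the stable coordinate alone and has $\mathrm{WG}=1$. The worst-group accuracy of networks trained with log-loss tends to $1$ as $\lambda\to0$.*

The proof is in Appendix A.4. Theorems 1 and 2 leave room for a better loss to save a constant factor. We now show that it saves nothing when the noise is spread thinly over many dimensions. Consider a sequence of problems with $B>1$ fixed and

$$\tau\to0,\qquad \tau^2\log(n/d)\to0,\qquad \frac{4k}{\tau^2d}\to\kappa\in(0,\infty). \tag{3}$$

This allows $n$ to be much larger than $d$. Put

$$h=\kappa+\frac1{B^2},\qquad k^*=\Big(1-\frac1{B^2}\Big)\frac{\tau^2d}{4}.$$

Then $h<1$ exactly when $\lim k/k^*<1$.

**Theorem 3.** *Under (3), the following hold on events whose probability tends to one, uniformly over depths and widths.*

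*(a) If $h<1$, the supremum of $\mathrm{WG}(f)$ over all trained networks of depth $L\ge3$ tends to $0$.*

*(b) If $h>1$, then $\mathrm{WG}(f)\to1$ for max-margin networks and for networks trained with log-loss and sufficiently small $\lambda$. The same holds for minimum-norm uniform-margin networks of depth $L\ge3$.*

*(c) For every $\kappa>0$, $\mathrm{WG}(f)\to1$ for minimum-norm networks with margin at least $1$ on $S$ and at least $1+2/\kappa$ on $K$.*

The proof is in Appendices A.5–A.7. To see where $k^*$ comes from, consider the predictor $ay+(1-a)z$, corrected on the leftover group through noise. Its squared norm is about

$$a^2+\frac{(1-a)^2}{B^2}+\kappa(1-a)^2 .$$

The minimum is at $a=h/(1+h)$, which exceeds $1/2$ exactly when $h>1$. Part (a) must also exclude losses that produce unequal margins, treat the classes differently, or misclassify some training samples. We show that any network that is accurate on all groups has a random competitor with essentially no larger expected loss and a strictly smaller norm.

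**At low noise and with two or more hidden layers, no loss needs asymptotically fewer leftover samples than cross-entropy.** This holds even at width one, where the network has about $d$ parameters and is not overparameterized. Part (c) shows that group annotations in training do break the barrier.

| Model | Max-margin | Best loss |
|---|---|---|
| Linear, $n>d+2$, $\tau=1$, large $B$ (Puli et al.) | fails for $k\lesssim d/\log n$ | $k=1$ suffices |
| Wide ReLU, $L\ge2$, $\tau=1$, $B\ge32$, $n\le e^{d/100}$ | $\Theta(d)$ | $\Theta(d)$ |
| ReLU, $L\ge3$, any width, regime (3) | $(1+o(1))k^*$ | $(1+o(1))k^*$ |

**Table 1:** Leftover samples needed for accuracy on every group.

## 4 Related work

Puli et al. (2023) is the closest work. The task and the uniform-margin principle are theirs, and their losses include spectral decoupling (Pezeshki et al., 2021). Their failure theorem concerns the linear max-margin classifier and requires $d\gtrsim k\log n$ and $B\gtrsim\sqrt{d/k}$. Theorem 1 covers every loss in nonlinear networks and requires only $d\gtrsim k$ and $B\gtrsim1$.

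Comparing the norm of the stable solution with that of "shortcut plus memorization" goes back to Sagawa et al. (2020). Related mechanisms appear in Nagarajan et al. (2021), Wald et al. (2023) and Bayat et al. (2024), whose theorems concern linear predictors. LaBonte and Muthukumar (2026) prove that online SGD on log-loss makes two-layer ReLU networks prefer a shortcut to an XOR feature. They follow the dynamics for one loss, while we constrain the minimizers of all losses.

Lim et al. (2026) also argue that max-margin bias is not the only cause of shortcuts. For linear networks on Gaussian mixtures, they show that strong spectral decoupling gives the squared-loss boundary, which within-cluster variance can bias. Their evidence for ReLU networks is empirical. In task (1), linear uniform margins succeed exactly, so the failure we prove is caused by the nonlinearity.

Muthukumar et al. (2021) show that linear max-margin classification and minimum-norm interpolation coincide when the dimension is much larger than $n$. We work with $n\ge d$, where they can differ completely. Zhai et al. (2023) show that reweighting does not improve on ERM in overparameterized linear and kernel-regime models. Poggio and Liao (2021) relate the norm and margin of deep square-loss interpolants. Group-dependent margins, as in Theorem 3(c), are due to Kini et al. (2021) and were analyzed for linear models by Behnia et al. (2022).

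Bubeck et al. (2020) memorize generic data with total weight that is optimal up to logarithms. Bubeck et al. (2021) use thresholded units that each fit a batch of samples. Our construction removes the dependence of the norm on the number of samples that must stay unchanged. It uses the classical fact that distinct characteristic functions can agree on an interval (Feller, 1971, Chapter XV). We also use rescaling of ReLU layers (Neyshabur et al., 2015), the second-derivative representation of ridge functions (Savarese et al., 2019), sampling of units (Barron, 1993), and the max-margin limit of weak regularization (Rosset et al., 2003; Wei et al., 2019).

## 5 Discussion

Uniform margins protect a linear model because any use of noise disturbs the margins of the shortcut group. A ReLU network can use noise on the leftover samples alone. Weight decay then prefers the shortcut whenever memorizing is cheaper than the stable feature, and no function of labels and outputs reverses this preference.

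This does not contradict the experiments of Puli et al. Their synthetic two-layer experiment has about $300$ leftover samples in $100$ dimensions, outside the range of Theorem 1. Their vision and language experiments use pretrained weights and early stopping. Gradient descent can also keep a ReLU network in an effectively linear regime (Lyu et al., 2021), where the linear guarantee may apply. Our results say where a success below the threshold has to come from. It must use something outside (2), such as the optimization path, normalization, another regularizer, penalties on representations, or sample-specific weights (Liu et al., 2021).

We have not determined the best constant for one hidden layer or for $\tau=1$. Margin control may save a constant factor there. It also remains open which initializations let gradient descent keep the linear advantage of uniform margins.

## References

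- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Bayat, Pezeshki, Dohmatob, Lopez-Paz, Vincent (2024). The pitfalls of memorization: when memorization hurts generalization. arXiv:2412.07684.
- Bayer, Teichmann (2006). The proof of Tchakaloff's theorem. *Proc. AMS*.
- Behnia, Wang, Thrampoulidis (2022). On how to avoid exacerbating spurious correlations when models are overparameterized. arXiv:2206.12739.
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855.
- Bubeck, Li, Nagaraj (2021). A law of robustness for two-layers neural networks. *COLT*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II.
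- Geirhos et al. (2020). Shortcut learning in deep neural networks. *Nature Machine Intelligence*.
- Kini, Paraskevas, Oymak, Thrampoulidis (2021). Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.
- LaBonte, Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Lim, Kim, Moon (2026). Shortcut features as top eigenfunctions of NTK: a linear neural network case and more. arXiv:2602.03066.
- Liu et al. (2021). Just train twice: improving group robustness without training group information. *ICML*.
- Lyu, Li, Wang, Arora (2021). Gradient descent on two-layer nets: margin maximization and simplicity bias. *NeurIPS*.
- Muthukumar, Narang, Subramanian, Belkin, Hsu, Sahai (2021). Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*.
- Nagarajan, Andreassen, Neyshabur (2021). Understanding the failure modes of out-of-distribution generalization. *ICLR*.
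- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
- Pezeshki et al. (2021). Gradient starvation: a learning proclivity in neural networks. *NeurIPS*.
- Poggio, Liao (2021). Explicit regularization and implicit bias in deep network classifiers trained with the square loss. arXiv:2101.00072.
- Puli, Zhang, Wald, Ranganath (2023). Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553.
- Rosset, Zhu, Hastie (2003). Margin maximizing loss functions. *NeurIPS*.
- Sagawa, Raghunathan, Koh, Liang (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.
- Savarese, Evron, Soudry, Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
- Vershynin (2018). *High-Dimensional Probability*.
- Wald, Yona, Shalit, Carmon (2023). Malign overfitting: interpolation can provably preclude invariance. *ICLR*.
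- Wei, Lee, Liu, Ma (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.
- Zhai, Dan, Kolter, Ravikumar (2023). Understanding why generalized reweighting does not improve over ERM. *ICLR*.

## A Appendix: Proofs of Proposition 1, Theorems 1–3, and Corollary 1

Write $f_i=f(x_i)$. For an index set $I$, let $\Delta_I$ be the matrix with rows $\delta_i$, $i\in I$.

### A.1 Helper lemmas

**Gaussian facts.** We use three standard results.

- **(G1)** If $\phi$ is $1$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(\phi(g)\ge\mathbb E\phi(g)+t)\le e^{-t^2/2}$.
- **(G2)** For a standard Gaussian $p\times q$ matrix with $p\ge q$, each of $s_{\max}\le\sqrt p+\sqrt q+t$ and $s_{\min}\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G3)** For any standard Gaussian $p\times q$ matrix $A$ and any set $U$ of unit vectors, $\mathbb E\sup_{u\in U}\big|\|Au\|-\sqrt p\big|\le C\,\mathbb E\sup_{u\in U}|g^\top u|$ (Vershynin, 2018, Theorem 9.1.1).

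Since $d\le n$, (G2) shows that a fixed set $I$ with $|I|\ge n/4$ satisfies

$$\|\Delta_I\|\le5\sqrt{|I|}\quad\text{with probability at least }1-e^{-d/2}. \tag{4}$$

**Sensitivity of a network.** Put $W=\big(\prod_{l\ge2}\|W_l\|_F\big)W_1$ and split its columns as $W=[w_z,w_y,W_e]$. Let $a=\|w_y\|$, $b=B\|w_z\|$ and $s=\|W_e\|_F$. Since $\sigma$ is $1$-Lipschitz,

$$|f(x)-f(x')|\le\|W(x-x')\|,\qquad R(f)^2=a^2+\frac{b^2}{B^2}+s^2. \tag{5}$$

Let $F_{y,z}=f(Bz,y,0)$. Flipping $y$ changes $F_{y,z}$ by at most $2a$, and flipping $z$ changes it by at most $2b$. Moreover,

$$\sum_{i\in I}(f_i-F_{y_i,z_i})^2\le\tau^2s^2\|\Delta_I\|^2,\qquad \mathbb E_\delta\big(f(Bz,y,\tau\delta)-F_{y,z}\big)^2\le\tau^2s^2. \tag{6}$$

**Operations on networks.** The network $cg+c'$ has the same architecture as $g$, and $R(cg+c')=|c|R(g)$. For large $c$, the network $\sigma(g+c)-c$ has one more layer, the same training outputs and the same $R$. We can therefore pad a network to any larger depth, and add zero units to reach any larger widths. Finally, for $N\le P$,

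$$\operatorname{clip}_{[N,P]}(g)=P-\sigma\big(P-N-\sigma(g-N)\big)$$

has two more hidden layers, of width one, and the same $R$.

**Lemma 1.** *Let $f$ be trained, with $R(f)>0$. There is $\mu>0$ such that every $g$ in its architecture satisfies*

$$\mathcal L(f)+\mu R(f)^2\le\mathcal L(g)+\mu R(g)^2 .$$

*Proof.* By the AM–GM inequality, $\sum_l\|W_l\|_F^2\ge LR^{2/L}$. Rescaling the layers and biases of $g$ attains equality without changing its function. If $R(g)=0$, then $g$ is constant and zero weights attain equality. Hence

$$\mathcal L(f)+\lambda LR(f)^{2/L}\le\mathcal L(g)+\lambda LR(g)^{2/L}.$$

The concave function $t\mapsto Lt^{1/L}$ lies below its tangent at $t=R(f)^2$. This gives the claim with $\mu=\lambda R(f)^{2/L-2}$. ∎

**Lemma 2.** *If an architecture contains $g$ with $g(x_i)=y_i$ for all $i$, then every trained network in it satisfies $R(f)\le R(g)\operatorname{spread}(f)$.*

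*Proof.* Assume $R(f)>0$. Draw $i\in I_+$ and $j\in I_-$ uniformly and independently, and let

$$g_{ij}=\frac{f_i+f_j}2+\frac{f_i-f_j}2\,g .$$

This network outputs $f_i$ on all of $I_+$ and $f_j$ on all of $I_-$. Thus $\mathbb E\mathcal L(g_{ij})=\mathcal L(f)$, and $\mathbb ER(g_{ij})^2=R(g)^2\operatorname{spread}(f)^2$. Average Lemma 1 over $(i,j)$. ∎

**Proof of Proposition 1.** Scale the shallower network to have smallest margin $1$, so that $R=1/\gamma$. Clip it to $[-1,1]$ and apply Lemma 2. ∎

**Lemma 3.** *Fix the data and an architecture containing a network $g$ with all margins at least $1$. Let $f$ be trained with log-loss and have smallest margin $t_0$. As $\lambda\to0$, we have $t_0\to\infty$ and $R(f/t_0)\le(1+o(1))R(g)$.*

*Proof.* Comparing with $tg$ for arbitrarily large fixed $t$ shows that $\mathcal L(f)\to0$, so $t_0\to\infty$. Now take $t=t_0+\log(2n)$. Then

$$\mathcal L(tg)\le e^{-t}=\frac{e^{-t_0}}{2n}\le\frac{\log(1+e^{-t_0})}n\le\mathcal L(f).$$

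Lemma 1 gives $R(f)\le tR(g)$, and $t/t_0\to1$. ∎

### A.2 Memorizing the leftover group without changing other outputs

The *cost* of a two-layer network $\sum_jc_j\sigma(w_j^\top\delta+\beta_j)+\beta$ is $\sum_j|c_j|\|w_j\|$. After rescaling each unit so that $|c_j|=\|w_j\|$, the cost equals $R$.

**Lemma 4.** *Suppose that vectors $v_i$, $i\in K$, satisfy $v_i^\top\delta_j=\mathbf 1[i=j]$ for $j\in K$ and $|v_i^\top\delta_j|\le1/2$ for $j\in S$. Let $V^2=\sum_i\|v_i\|^2$. There is a two-layer network with at most $n+1$ units and cost at most $CV$ that equals $y_j$ at $\delta_j$ for $j\in K$, and equals $0$ at $\delta_j$ for $j\in S$. There is also one with at most $C\log n$ units and cost at most $CV$ that is within $1/4$ of these values.*

*Proof.* Fix a real, even Schwartz function $\psi$ with $\int|\psi|=1$ whose Fourier transform $\hat\psi$ is supported in $\{1/2\le|t|\le1\}$. Put $\nu=\int\psi^2>0$. Since $\int\psi=\hat\psi(0)=0$, the functions

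$$p=|\psi|,\qquad p_i=|\psi|+y_i\psi\quad(i\in K)$$

are even probability densities. Their variances are bounded by an absolute constant. Their characteristic functions $\varphi,\varphi_i$ agree on $[-1/2,1/2]$, because $\hat\psi$ vanishes there.

Draw $\omega_i\sim p_i$ and $\omega_i'\sim p$, all independently. Set $w=\sum_i\omega_iv_i$ and $w'=\sum_i\omega_i'v_i$, and define

$$H(\delta)=\frac1\nu\,\mathbb E\big[\psi(w^\top\delta)-\psi(w'^\top\delta)\big].$$

*Values on $K$.* For $j\in K$ we have $w^\top\delta_j=\omega_j$ and $w'^\top\delta_j=\omega_j'$. So $H(\delta_j)=\nu^{-1}\int\psi\,(p_j-p)=y_j$.

*Values on $S$.* Fourier inversion and independence give

$$H(\delta)=\frac1{2\pi\nu}\int_{-1}^1\hat\psi(t)\Big[\prod_{i\in K}\varphi_i(t\,v_i^\top\delta)-\prod_{i\in K}\varphi(t\,v_i^\top\delta)\Big]dt .$$

If $\max_i|v_i^\top\delta|\le1/2$, the two products coincide for every $|t|\le1$. So $H(\delta)=0$.

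*Cost.* Taylor's formula gives $\psi(u)=\int\psi''(c)\,\sigma(u-c)\,dc$. Hence $H$ is an integral of signed ReLU units against a positive measure, with total cost

$$\nu^{-1}\|\psi''\|_{L^1}\,\mathbb E\big(\|w\|+\|w'\|\big)\le CV .$$

The inequality holds because the coefficients are independent and centered, so $\mathbb E\|w\|^2=\sum_i\mathbb E\omega_i^2\,\|v_i\|^2$, and likewise for $w'$.

*Finite width.* The integral of an integrable $\mathbb R^{n+1}$-valued function against a positive measure is a nonnegative combination of at most $n+1$ of its values (Bayer and Teichmann, 2006). Apply this to the vector consisting of a unit's $n$ training outputs and its cost. This gives the first network.

*Logarithmic width.* Replace the expectation defining $H$ by an average over $C\log n$ independent copies of $(w,w')$. By Hoeffding's inequality, with probability at least $3/4$ all $n$ outputs change by at most $1/8$. By Markov's inequality, with probability at least $1/2$ the average of $\|w\|+\|w'\|$ is at most twice its mean. Fix a draw with both properties. Then replace $\psi$ by a fixed finite sum of ReLUs that is uniformly within $\nu/16$ of it. The outputs change by at most another $1/8$, and the width and cost grow by constant factors. ∎

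### A.3 Shortcut learning under every loss

**Proof of Theorem 1.**

*The event.* The hypothesis implies $k\le d/16$. By (G2), $s_{\min}(\Delta_K)\ge\sqrt d/2$ except with probability $e^{-d/32}$. Let $v_i$ be the columns of the pseudoinverse of $\Delta_K$. Then $v_i^\top\delta_j=\mathbf 1[i=j]$ on $K$, and $\|v_i\|\le2/\sqrt d$. For $j\in S$, the vector $\delta_j$ is independent of $v_i$, so

$$\mathbb P\big(|v_i^\top\delta_j|>1/2\big)\le2e^{-d/32}.$$

Take a union bound over all pairs $(i,j)$, and require (4) for $I_+$ and $I_-$. The total failure probability is at most $5n^2e^{-d/32}$.

*A cheap uniform-margin network.* We have $y_i=z_i+2y_i\mathbf 1[i\in K]$. One unit computes $z$ from the first coordinate at cost $1/B$, since $z=\sigma(z+1)-1$. Add twice the first network of Lemma 4, with its input weights divided by $\tau$. Since $V\le2\sqrt{k/d}$, this gives a network $g$ of width $n+2$ with $g(x_i)=y_i$ and $R(g)\le\varepsilon$.

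With the second network of Lemma 4, the same sum is within $1/2$ of $y_i$. To repair this at no cost in the $1/B$ term, let $\tilde H$ denote that network and apply

$$D(u)=2\big[\sigma(u-\tfrac14)-\sigma(u-\tfrac34)-\sigma(-u-\tfrac14)+\sigma(-u-\tfrac34)\big]$$

if the second hidden layer has room. For general widths, double the sum $z+2\tilde H$ and clip it to $[-1,1]$. The latter construction works for all widths and gives a depth-four network $g$ with $g(x_i)=y_i$ and $R(g)\le2\varepsilon$. We use only this weaker bound. After padding, Lemma 2 gives, in all the stated architectures,

$$R:=R(f)\le2\varepsilon\operatorname{spread}(f).$$

*The trained network is insensitive.* If $R=0$, then $f$ is constant and $\mathrm{WG}(f)=0$. Otherwise let $M=\max_z|f(Bz,0,0)|$. By (5),

$$|f(Bz,y,\tau\delta)-f(Bz,0,0)|\le a+\tau\|W_e\delta\|. \tag{7}$$

By (4) and $a^2+s^2\le R^2$, the root mean square of $f_i$ on each class is at most $M+a+5s\le M+\sqrt{26}\,R$. The same bound holds for the spread. Hence

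$$\frac MR\ge\frac1{2\varepsilon}-\sqrt{26}.$$

We need a slightly finer form that keeps $a$ and $s$ separate: $M\ge R/(2\varepsilon)-a-5\tau s$.

*A group that fails.* Choose $z$ attaining $M$, and let $y$ have the sign opposite to $f(Bz,0,0)$. By (7), a test point in this group is classified correctly only if

$$\tau\|W_e\delta\|>M-a. \tag{8}$$

To obtain the stated constant, we now improve the factor $2$ in the narrow construction. In Lemma 4, the accuracy $1/4$ can be replaced by $1/100$ by changing only the absolute constant $C$. The sum $z+2\tilde H$ is then within $1/50$ of $y_i$. Multiplying it by $50/49$ and clipping gives $R(g)\le(50/49)\varepsilon$. So in all the stated architectures,

$$R\le\tfrac{50}{49}\,\varepsilon\,(M+6R).$$

Since $\varepsilon\le1/16$, this implies $M\ge R/(2\varepsilon)$. Condition (8) then requires

$$\|W_e\delta\|>\frac{M-R}\tau\ge R\Big(1+\frac1{4\tau\varepsilon}\Big).$$

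The left side is $R$-Lipschitz in $\delta$ and has mean at most $R$. By (G1), the probability is at most $\exp(-1/(32\tau^2\varepsilon^2))$. ∎

**Proof of Corollary 1.** (i) Let $f$ be a minimizer, and let $\eta$ attain the inner minimum at $f$. Then $f$ minimizes (2) for the loss $\ell_\eta$, so it is trained. The three examples correspond to

$$\eta+\frac{(\ell-\eta)_+}{\alpha},\qquad \frac{\eta-1+e^{t\ell-\eta}}t,\qquad \ell+c\,(yf-\eta)^2,$$

with $\alpha\in(0,1)$ and $t,c>0$.

(ii) Project $\mathcal U$ injectively onto a line and interpolate. This computes $z$ from $Bu$ with at most $|\mathcal U|$ units at cost $C_z/B$. Repeat the proof with $M=\max_u|f(Bu,0,0)|$ and with $a$ the Frobenius norm of the columns of $W$ that act on $\xi$. Inequality (7) still holds because $\|\xi\|\le1$. ∎

### A.4 Max-margin networks recover the stable feature

**Lemma 5.** *Let $\delta_1,\dots,\delta_m$ be independent standard Gaussians in $\mathbb R^d$, with $m\ge1600d$. With probability at least $1-3e^{-d/2}$, there is a probability vector $\pi$ with $\sum_i\pi_i\delta_i=0$ and $\sum_i\pi_i\delta_i\delta_i^\top\preceq\frac32I$.*

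*Proof.* Put $r=\sqrt{d/m}\le1/40$, and let $\bar\delta$ be the sample mean. Each of the following fails with probability at most $e^{-d/2}$:

$$\|\bar\delta\|\le2r,\qquad \|\Delta\|\le(1+2r)\sqrt m,\qquad \inf_{\|u\|=1}\frac1m\sum_i|u^\top\delta_i|\ge\sqrt{2/\pi}-3r .$$

The first two follow from (G1) and (G2). For the third, symmetrization and contraction bound the expected largest downward deviation by $2r$. That deviation is $m^{-1/2}$-Lipschitz in the data, so (G1) applies.

Let $\Pi$ be the set of probability vectors with entries at most $5/(4m)$. Every $\pi\in\Pi$ satisfies the second-moment bound, because $\frac54(1+2r)^2\le\frac32$. Given a unit vector $u$, let $e_i=\operatorname{sign}(u^\top\delta_i)$, with mean $\bar e$, and let $\pi_i=\frac1m\big(1-\frac{e_i-\bar e}8\big)$. Then $\pi\in\Pi$, and

$$u^\top\sum_i\pi_i\delta_i\le\tfrac98\cdot2r-\tfrac18\big(\sqrt{2/\pi}-3r\big)<0 .$$

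So no hyperplane strictly separates $0$ from the compact convex set $\{\sum_i\pi_i\delta_i:\pi\in\Pi\}$, and this set contains $0$. ∎

**Proof of Theorem 2.** Choose $y$ with $|K_y|\ge k/2$. We also have $|S_{-y}|\ge n/4\ge k/2$. Apply Lemma 5 to both sets.

Samples $i\in K_y$ and $j\in S_{-y}$ have the same shortcut and opposite labels. If $f$ has all margins at least $1$, then (5) gives

$$2\le\|2y\,w_y+\tau W_e(\delta_i-\delta_j)\|.$$

Square this and average over $i$ and $j$ with the weights of Lemma 5. The cross terms vanish, leaving $4\le4a^2+3s^2$. Therefore

$$s^2+\frac{4b^2}{B^2}\le4\big(R(f)^2-1\big). \tag{9}$$

The stable coordinate, padded to depth $L$, has margins $1$ and $R=1$. So a max-margin network has $R\le1$, and (9) gives $s=b=0$. It is a function of $y$ alone, and it is correct for both labels.

For log-loss, Lemma 3 and (9) show that $s,b\to0$ for the network $f/t_0$. By (5), its output at a test point differs from its output at a fixed training point $i$ of the same label by at most $2b+\tau s\|\delta-\delta_i\|$. This tends to zero in probability, so $\mathrm{WG}(f)\to1$. ∎

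### A.5 Competitors at low noise

From now on assume (3). Then $k/d=O(\tau^2)$ and $d\to\infty$. Put $\kappa_y=4|K_y|/(\tau^2d)$, so that $\kappa_++\kappa_-\to\kappa$.

**Lemma 6.** *There is a deterministic sequence $\zeta\to0$ such that the following holds with probability tending to one. We have $\|\Delta_K\|^2\le(1+\zeta)d$, and (4) holds for $S_+$ and $S_-$. There are vectors $q_+,q_-$ such that*

$$q_y^\top\delta_i=\mathbf 1[i\in K_y]\quad(i\in K),\qquad |q_y^\top\delta_j|\le\zeta\quad(j\in S),$$

*and, for all real $c_+,c_-$,*

$$\frac4{\tau^2}\|c_+q_++c_-q_-\|^2\le(1+\zeta)\big(\kappa_+c_+^2+\kappa_-c_-^2\big).$$

*Proof.* By (G2), with probability tending to one, (4) holds and all singular values of $\Delta_K$ are $(1+o(1))\sqrt d$. Let $q_y^0$ be the minimum-norm solution of the equations on $K$. These vectors satisfy the norm bound. We correct them so that they are small on $S$. If $K_y$ is empty, take $q_y=0$.

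Condition on $\Delta_K$. Let $g=\Delta_Sq_y^0/\|q_y^0\|$. Let $G$ be the $|S|\times(d-k)$ matrix obtained by restricting $\Delta_S$ to the kernel of $\Delta_K$. Both are standard Gaussian. Set

$$T^2=8\log(n/d)+1/\tau,\qquad Q^2=\sum_{j\in S}(|g_j|-T/2)_+^2 .$$

Integrating the Gaussian tail gives $\mathbb EQ^2\le2ne^{-T^2/8}=2de^{-1/(8\tau)}=o(\tau^2d)$. For every unit vector $u$,

$$|u^\top g|\le\tfrac T2\|u\|_1+Q. \tag{10}$$

Let $U=\{u:\|u\|=1,\ T\|u\|_1\le2\tau\sqrt d\}$. By (10), $\mathbb E\sup_{u\in U}|u^\top g|\le2\tau\sqrt d$ eventually. By (G3) and Markov's inequality, with probability tending to one,

$$Q\le\tau\sqrt d\qquad\text{and}\qquad\|G^\top u\|\ge\sqrt d/2\ \text{ for all }u\in U .$$

We claim that some $w$ with $\|w\|\le2\tau$ has $\|g+Gw\|_\infty\le T$. Otherwise, strict separation of two compact convex sets gives a unit vector $u$ with

$$u^\top g-2\tau\|G^\top u\|>T\|u\|_1 .$$

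By (10), $\frac T2\|u\|_1+2\tau\|G^\top u\|<\tau\sqrt d$. This implies both $u\in U$ and $\|G^\top u\|<\sqrt d/2$, a contradiction.

View $w$ as a vector in the kernel of $\Delta_K$, and put $q_y=q_y^0+\|q_y^0\|w$. The equations on $K$ are unchanged. On $S$,

$$|q_y^\top\delta_j|\le T\|q_y^0\|=O(T\tau)\to0 .$$

The corrections are orthogonal to both $q_+^0$ and $q_-^0$. They add at most $8\tau^2\sum_yc_y^2\|q_y^0\|^2$ to the squared norm, which is absorbed into $\zeta$. ∎

We work on this event for the rest of the paper. For $\alpha=(\alpha_+,\alpha_-)$ and $t=(t_+,t_-)$, define

$$\Phi(\alpha,t)=(\max\alpha)^2+\frac{(1-\min\alpha)^2}{B^2}+\sum_y\kappa_y(t_y-\alpha_y)^2 .$$

On a scale where the wrong label is $0$ and the right label is $1$, $\alpha_y$ will be the noiseless output for the leftover group with label $y$, and $t_y$ its training output.

**Lemma 7.** *For $\alpha\in[-1,1]^2$ and $t\in[0,1]^2$, there is an affine function $u$ of $x$ with*

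$$u\ge1\text{ on }S_+,\qquad u\le0\text{ on }S_-,\qquad u=t_+\text{ on }K_+,\qquad u=1-t_-\text{ on }K_-,$$

*and $4R(u)^2\le\Phi(\alpha,t)+o(1)$, uniformly in $(\alpha,t)$.*

*Proof.* Let $A=\max\alpha$, $Z=1-\min\alpha$ and $\eta=6\zeta$, which is eventually at most $1$. Set

$$q=(t_+-\alpha_++\eta)\,q_+-(t_--\alpha_-+\eta)\,q_-,$$

$$u=\frac{1+\alpha_+-\alpha_-}2+\frac A2\,y+\Big(\frac Z2+\eta\Big)z+q^\top\delta .$$

Note that $A-Z=\alpha_++\alpha_--1$. So without the term $q^\top\delta$, the function equals $\alpha_+-\eta$ on $K_+$ and $1-\alpha_-+\eta$ on $K_-$. On $S_+$ it equals $1-\alpha_-+\eta+A\ge1+\eta$, and on $S_-$ it equals $\alpha_+-\eta-A\le-\eta$.

The term $q^\top\delta$ produces the required values on $K$, and has absolute value at most $6\zeta=\eta$ on $S$. Finally,

$$4R(u)^2=A^2+\frac{(Z+2\eta)^2}{B^2}+\frac{4\|q\|^2}{\tau^2}\le\Phi(\alpha,t)+o(1).\qquad∎$$

Take $t=(1,1)$ and $\alpha_\pm=h/(1+h)$. Then $2u-1$ has all margins at least $1$. Its clipping $g^*$ to $[-1,1]$ has depth three and width one, and

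$$g^*(x_i)=y_i\ \text{ for all }i,\qquad R(g^*)^2=R(2u-1)^2\le\frac h{1+h}+o(1). \tag{11}$$

In particular, $R(g^*)\le1$ eventually.

The next lemma shows that below the threshold, accuracy on the leftover groups always wastes norm.

**Lemma 8.** *Suppose $h'=\kappa_++\kappa_-+B^{-2}<1$. Let $\alpha_\pm\ge0$ with $\alpha_++\alpha_-\ge1$, and let $t\in\mathbb R^2$. There are $\alpha'\in[-1,1]^2$ and $t'\in[0,1]^2$, with $t'_y\in\{t_y,1\}$ for each $y$, such that*

$$\Phi(\alpha',t')\le\Phi(\alpha,t)-\frac{(1-h')^2}8 .$$

*Proof.* First replace every $\alpha_y$ and $t_y$ by its minimum with $1$. This preserves the hypotheses and does not increase $\Phi$. Let $A=\max\alpha$. Then $A\ge1/2$ and $1-\min\alpha\le A$.

Next, for each $y$ with $t_y<0$, replace $(\alpha_y,t_y)$ by $(A,1)$. This keeps $\max\alpha$ fixed and does not decrease $\min\alpha$. Also $0\le1-A\le\alpha_y\le|t_y-\alpha_y|$, so $\Phi$ does not increase. Now $\alpha,t\in[0,1]^2$, and $t_y-\alpha_y\le1-\min\alpha\le A$.

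Finally, subtract $\eta=(1-h')/4$ from both coordinates of $\alpha$. Expanding the squares, $\Phi$ changes by at most

$$-2\eta A+2\eta h'A+(1+h')\eta^2\le-\eta(1-h')+2\eta^2=-\frac{(1-h')^2}8.\qquad∎$$

### A.6 Below the threshold, every loss fails

**Proof of Theorem 3(a).** Suppose the claim is false. Then along a subsequence there are datasets in the event of Lemma 6, and trained networks $f$ of depth at least three, with $\mathrm{WG}(f)\ge p_0>0$. These networks are not constant, so $R(f)>0$. All constants and $o(1)$ terms below are independent of the loss and the architecture.

*Step 1: normalization.* Let $R=R(f)$, let $\mu$ come from Lemma 1, and let $\bar\ell_y$ be the average loss of $f$ on $I_y$. Replace $f$ by $f/R$, and $\ell(y,t)$ by $(\ell(y,Rt)-\bar\ell_y)/(\mu R^2)$. Writing $\ell_i=\ell(y_i,f_i)$, we now have $R(f)=1$ and $\sum_{i\in I_y}\ell_i=0$ for both $y$. Lemma 1 becomes

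$$1\le\mathcal L(g)+R(g)^2\qquad\text{for every }g\text{ in the architecture}. \tag{12}$$

By (6) and Chebyshev's inequality, $\mathrm{WG}(f)\ge p_0$ implies

$$yF_{y,z}\ge-\tau/\sqrt{p_0}\qquad\text{for all }y,z. \tag{13}$$

The four values $F_{y,z}$ differ by at most $2+2B$, so (13) makes them all $O(1)$. Also by (6),

$$\operatorname*{avg}_{i\in S_y}(f_i-F_{y,y})^2\le25\tau^2,\qquad \sum_{i\in K}(f_i-F_{y_i,z_i})^2\le(1+\zeta)\tau^2d\,s^2 . \tag{14}$$

Since $\tau^2d=O(k)$, it follows that $\sum_{i\in K}f_i^2=O(k)$ and $\operatorname{avg}_{i\in I_y}f_i^2=O(1)$.

*Step 2: a lower bound on the loss.* By (11), for any reals $P,N$ the architecture contains a network $g_{P,N}$ that outputs $P$ on $I_+$ and $N$ on $I_-$, with $R(g_{P,N})\le|P-N|/2$.

Fix $y$ and $t\in\mathbb R$. Apply (12) to the network of this form that outputs $t$ on $I_y$ and $f_j$ on $I_{-y}$, and average over $j\in I_{-y}$. This gives

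$$1\le\frac{|I_y|}n\,\ell(y,t)+\frac14\operatorname*{avg}_{j\in I_{-y}}(t-f_j)^2 .$$

Hence $\ell(y,t)\ge-C(1+t^2)$ for all $y$ and $t$. Write $\ell_i^-=\max(-\ell_i,0)$. Since $k/n\to0$ and the losses sum to zero on each class,

$$\frac1n\sum_{i\in K}\ell_i^-=o(1),\qquad \operatorname*{avg}_{i\in S_y}\ell_i\le o(1). \tag{15}$$

*Step 3: one output for each shortcut group.* For each $y$, choose $j\in S_y$ minimizing $\ell_j+(f_j-F_{y,y})^2/\tau$. By (14) and (15),

$$\ell_j+\frac{(f_j-F_{y,y})^2}\tau\le\operatorname*{avg}_{i\in S_y}\ell_i+25\tau\le o(1). \tag{16}$$

Step 2 gives $\ell_j\ge-C'-2C(f_j-F_{y,y})^2$, so (16) forces $(f_j-F_{y,y})^2=O(\tau)$. Call the chosen outputs $P$ for $y=+1$ and $N$ for $y=-1$. Then $P=F_{+,+}+o(1)$ and $N=F_{-,-}+o(1)$.

Applying (12) to $g_{P,N}$ gives $1\le o(1)+(P-N)^2/4$. By (13), $P-N\ge-o(1)$. Therefore $\Gamma=P-N$ eventually satisfies $1\le\Gamma=O(1)$.

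*Step 4: a lower bound on the norm of $f$.* Draw $i_+\in K_+$ and $i_-\in K_-$ uniformly, and define

$$\alpha_+=\frac{F_{+,-}-N}\Gamma,\quad \alpha_-=\frac{P-F_{-,+}}\Gamma,\quad t_+=\frac{f_{i_+}-N}\Gamma,\quad t_-=\frac{P-f_{i_-}}\Gamma .$$

If $K_y$ is empty, set $t_y=1$. The bounds on flipping $y$ and $z$, together with (14), give

$$\Gamma|\alpha_y|\le2a+o(1),\qquad \Gamma|1-\alpha_y|\le2b+o(1),$$

$$\Gamma^2\sum_y\kappa_y\,\mathbb E(t_y-\alpha_y)^2\le4s^2+o(1).$$

Since $a^2+b^2/B^2+s^2=1$, these imply

$$\frac{\Gamma^2}4\,\mathbb E\,\Phi(\alpha,t)\le1+o(1). \tag{17}$$

By (13), $\alpha_\pm\ge-o(1)$ and

$$\alpha_++\alpha_-=1+\frac{F_{+,-}-F_{-,+}}\Gamma\ge1-o(1).$$

Increase both $\alpha_y$ by $o(1)$ so that the hypotheses of Lemma 8 hold exactly. All terms in (17) are bounded, so by the Cauchy–Schwarz inequality (17) remains true.

*Step 5: a better competitor.* For each draw, take $(\alpha',t')$ from Lemma 8 and the corresponding $u$ from Lemma 7. Let

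$$g=N+\Gamma\operatorname{clip}_{[0,1]}(u),$$

padded to the architecture of $f$. By (17), $\Gamma\ge1$ and $h'\to h$,

$$\mathbb ER(g)^2\le1-\frac{(1-h)^2}{32}+o(1).$$

The network $g$ outputs $P$ on $S_+$ and $N$ on $S_-$. By (16), these samples contribute at most $\frac1n\sum_{i\in S}\ell_i+25\tau$ to $\mathcal L(g)$.

On all of $K_y$, the network outputs either $f_{i_y}$, if $t_y'=t_y$, or the value it takes on $S_y$, if $t'_y=1$. In both cases the loss per sample is at most $\ell_{i_y}+\ell_{i_y}^-+o(1)$. Averaging over the draw and using (15),

$$\mathbb E\mathcal L(g)\le\frac1n\sum_{i\in S}\ell_i+\frac1n\sum_{i\in K}(\ell_i+\ell_i^-)+o(1)=o(1).$$

Averaging (12) now gives $1\le1-(1-h)^2/32+o(1)$, a contradiction. ∎

### A.7 Success above the threshold, and with group annotations

**Proof of Theorem 3(b) and (c).** Let $f$ have $R(f)=O(1)$, margins at least $1$ on $S$, and margins at least $M$ on $K$, for a fixed $M\ge1$. By (4) and (6), $yF_{y,y}\ge1-o(1)$ for both $y$. Flipping one coordinate at a time gives

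$$a+b\ge1-o(1),\qquad 1-2b-o(1)\le yF_{y,-y}\le-1+2a+o(1). \tag{18}$$

So every leftover sample has $|f_i-F_{y_i,z_i}|\ge M+1-2a-o(1)$. By (5), (6) and $\|\Delta_K\|^2\le(1+\zeta)d$,

$$R(f)^2\ge a^2+\frac{b^2}{B^2}+\kappa\Big(\frac{M+1}2-a\Big)_+^2-o(1). \tag{19}$$

By (6), test outputs converge to $F_{y,z}$ in mean square. In view of (18), $\mathrm{WG}(f)\to1$ follows once $\limsup b<1/2$.

*(b)* Here $M=1$. By (11), max-margin networks of any depth satisfy $R(f)^2\le h/(1+h)+o(1)$. So do minimum-norm uniform-margin networks of depth at least three. By Lemma 3, so do log-loss networks with sufficiently small $\lambda$, after division by their smallest margin. In particular $a<1$ eventually. Completing the square in (19) gives

$$(1+h)\Big(a-\frac h{1+h}\Big)^2+\frac{b^2-(1-a)^2}{B^2}\le o(1).$$

By (18), the second term is at least $-o(1)$. Hence $a\to h/(1+h)$ and $b\to1/(1+h)$. This limit is less than $1/2$ because $h>1$.

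*(c)* Here $M=1+2/\kappa$. The affine function

$$\big(1+2(M-1)\zeta\big)\,y+(M-1)(q_+-q_-)^\top\delta$$

meets the margin constraints and has $R^2\le1+1/\kappa+o(1)$. A minimum-norm network obeys the same bound, so $a<1+1/\kappa$ eventually. Then (19) reads

$$R(f)^2\ge1+\frac1\kappa+(1+\kappa)(a-1)^2+\frac{b^2}{B^2}-o(1).$$

Therefore $b\to0$. ∎
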